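# Policy Gradient and Exact Complexity for Robust Reinforcement Learning with Hidden States

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study robust reinforcement learning under $R$-contamination when the agent does not observe the state. Without robustness, the optimal long-run cost of a partially observable Markov decision process (POMDP) cannot be approximated by any algorithm. We show that any $R>0$ removes this obstruction, with no assumption on the nominal model. At every discount factor, and for the average cost, the problem reduces up to error $\epsilon$ to horizon $\mathcal O(1/(R\epsilon))$. We give a robust natural policy gradient method that finds an $\epsilon$-global optimum among all history-dependent policies from polynomially many nominal samples. We then prove matching lower bounds. For every fixed $R\in(0,1)$, approximating the optimal average cost is PSPACE-complete when the accuracy is given in unary, and EXP-complete when it is given in binary. An $\epsilon$-optimal agent may need $\Omega(\log|\mathcal A|/(R\epsilon))$ bits of memory, which is tight up to a constant.

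## 1 Introduction

Robust Markov decision processes (MDPs) guard against errors in a simulator by optimizing the worst case over a set of transition kernels (Iyengar, 2005; Nilim & El Ghaoui, 2005). Wang & Zou (2022) gave a globally convergent policy gradient method for $R$-contamination sets, in which nature may replace the next state with probability $R$. Their optimality guarantees require a policy that reads the state.

For such policies the model is benign. The robust Bellman equation is $V=c+\gamma(1-R)PV+\gamma R\max V$, and its last term is the same at all states. The robust problem therefore has the same optimal policies as the nominal problem with discount $\gamma(1-R)$.

This equivalence breaks when the agent cannot see that its state has been replaced, as with a robot that is moved without its knowledge. Even the nominal long-run problem is then undecidable (Madani et al., 2003). We ask whether robust reinforcement learning with hidden states is possible at all, and at what cost. Our answers are as follows.

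- **Robustness makes every POMDP approximable.** A policy that restarts every $\lceil 1/(R\epsilon)\rceil$ steps is $\epsilon$-optimal, for every discount factor $\gamma\in[0,1]$. No ergodicity, observability or filter stability is needed (Theorem 3.2).
- **Policy gradient reaches the global optimum.** We derive the robust policy sub-gradient and a natural gradient method. Its iteration count does not depend on $\gamma$ or on the number of observations. Its sample complexity is polynomial in all parameters (Theorem 4.2 and Corollary 4.3).
- **The computational complexity is determined exactly.** Approximation is PSPACE-complete or EXP-complete, according to the encoding of $\epsilon$. Hardness holds even for $R=0.99$ and for deterministic nominal dynamics that are absorbed after two steps (Theorem 5.1).
- **The memory bound is tight.** The state is overwritten about every $1/R$ steps, yet the agent may have to remember $\Omega(1/(R\epsilon))$ steps (Theorem 6.1).

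So contamination turns undecidable problems into decidable ones, and trivial problems into provably intractable ones. The upper bound rests on a short inequality. The lower bounds rest on a new mechanism: by auditing the agent's next few actions, nature can force it to store a long computation in its own action distribution.

### 1.1 Related Works

**Robust MDPs.** Robust policy gradient has been extended to other uncertainty sets (Li et al., 2022; Wang et al., 2023; Kitamura et al., 2026). Suilen & Pérez (2026) and Zhong & Ye (2026) study the complexity of robust planning. The state is observed in all of these works.

**Robust POMDPs.** Osogami (2015) developed discounted robust value iteration. Bovy et al. (2024) relate the model to partially observable games, and Horák et al. (2023) solve discounted games with one informed player. Recent work treats omega-regular objectives (Latha et al., 2026) and online planning (Caduri Kalif & Indelman, 2026). We know of no earlier approximation guarantee that is uniform in the discount factor and holds for arbitrary nominal models.

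**Long-run POMDPs.** Near-optimal finite-memory policies exist (Chatterjee et al., 2022), but undecidability rules out a computable bound on their size. Effective bounds on memory or planning time typically use a forgetting property of the nominal model (Platzman, 1980; Golowich et al., 2023; Chatterjee et al., 2024). The idea that perturbations can restore decidability is familiar in verification (Fränzle, 1999; Asarin & Bouajjani, 2001). Deducing long-run results from a span bound is standard.

**Tools.** The analysis of our gradient method uses the regret decomposition of Zinkevich et al. (2007) against a best-responding opponent, as in Johanson et al. (2012) and Lockhart et al. (2019). The hardness proof starts from the interactive proofs of Shamir (1992) and Goldwasser et al. (2015).

## 2 Preliminaries

**POMDP.** The sets of states $\mathcal S$, actions $\mathcal A$ and observations $\mathcal O$ are finite, with $|\mathcal A|\ge2$. The initial state has distribution $\rho$. At time $t$ the agent sees only $o_t\sim Z(\cdot|s_t)$. It then takes an action $a_t$ and incurs the cost $c(s_t,a_t)\in[0,1]$. The nominal distribution of the next state is $p^{a_t}_{s_t}$. We discard observations that no state can emit. A POMDP is *blind* if $|\mathcal O|=1$.

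A history is $h=(o_0,a_0,\dots,o_{t-1},a_{t-1})$, with length $|h|=t$. A policy specifies the probabilities $\pi(a|ho)$, and $\pi|h$ denotes its continuation after $h$.

A *controller* with node set $\mathcal Y$ draws $(a_t,y_{t+1})$ from a distribution that depends on $(y_t,o_t)$ and possibly on $t$. It uses $\log_2|\mathcal Y|$ bits of memory, and it induces a policy by conditioning on the history.

**$R$-Contamination Uncertainty Set.** For $R\in(0,1)$ let
$$\mathcal P^a_s=\{(1-R)p^a_s+Rq:\ q\in\Delta(\mathcal S)\}.$$
Its support function is $\sigma^a_s(v)=(1-R)(p^a_s)^\top v+R\max v$.

**Robust POMDP.** At each step, nature sees all past states, observations and actions, and selects the distribution of $s_{t+1}$ from $\mathcal P^{a_t}_{s_t}$. It does not see the node of a controller.

Fix $\gamma\in[0,1]$. Let $V_n^\pi(s)$ be the worst-case expectation of $\sum_{t<n}\gamma^tc(s_t,a_t)$ from $s_0=s$. Backward induction gives $V_0^\pi=0$ and
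$$V_n^\pi(s)=\sum_{o,a}Z(o|s)\,\pi(a|o)\Big[c(s,a)+\gamma\,\sigma^a_s\big(V_{n-1}^{\pi|oa}\big)\Big].\tag{1}$$
With $H_n=\sum_{t<n}\gamma^t$, the objective is
$$J(\pi)=\limsup_{N\to\infty}\frac{\rho^\top V_N^\pi}{H_N},\qquad J^*=\inf_\pi J(\pi).$$
This is the normalized discounted cost if $\gamma<1$, and the long-run average cost if $\gamma=1$. Throughout, $\epsilon\in(0,1]$.

## 3 Reduction to a Finite Horizon

Consider the optimal $n$-step cost from the best, the given and the worst initial state:
$$m_n=\min_\pi\min_sV_n^\pi(s),\qquad L_n=\min_\pi\rho^\top V_n^\pi,\qquad M_n=\min_\pi\max_sV_n^\pi(s).$$
Nothing the agent has learned can bring the cost of the next $n$ steps below $m_n$. An agent that forgets everything can still guarantee $M_n$. Contamination keeps these two quantities close.

**Lemma 3.1.** For every $n$, $\;M_n-m_n\le\dfrac1{1-\gamma+\gamma R}\le\dfrac1R$.

The *block policy* $[\pi^0,\pi^1]$ follows $\pi^0$ for $n$ steps. In each later block of $n$ steps, it follows $\pi^1$ from the empty history.

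**Theorem 3.2 (Finite-Horizon Reduction).** Let $\gamma\in[0,1]$, $n\ge1$ and $\delta\ge0$. Suppose that
$$\rho^\top V_n^{\pi^0}\le L_n+\delta H_n,\qquad \max V_n^{\pi^1}\le M_n+\delta H_n.$$
Put $\hat J_n=\big((1-\gamma^n)L_n+\gamma^nM_n\big)/H_n$. Then
$$\hat J_n-\frac1{Rn}\;\le\;J^*\;\le\;J([\pi^0,\pi^1])\;\le\;\hat J_n+\delta .$$

In particular, there is a time-homogeneous $\epsilon$-optimal controller whose memory is at most
$$\lceil1/(R\epsilon)\rceil\,\log_2(|\mathcal A||\mathcal O|)+1\quad\text{bits}.\tag{2}$$

**Corollary 3.3.** Let $\gamma=1$.

1. $J^*$ does not depend on $\rho$. Every policy has $V_n^\pi\ge nJ^*-1/R$, and a single policy has $V_n^\pi\le nJ^*+2/R$ for all $n$.
2. As $R\downarrow0$, $J^*$ converges to the optimal average cost of the nominal POMDP with an adversarial initial state.

## 4 Robust Policy Gradient

By Theorem 3.2 it suffices to minimize
$$F(\pi)=\max_{\nu\in\Lambda}\nu^\top V_n^\pi$$
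for $\Lambda=\{\rho\}$ and for $\Lambda=\Delta(\mathcal S)$.

The gradient of Wang & Zou (2022) involves a single worst state. Here there is one for each history, namely $s^\pi(h)\in\arg\max_sV_{n-|h|}^{\pi|h}(s)$. Let $d^\pi(\emptyset,\cdot)$ be a maximizer $\nu$ in $F(\pi)$. For $|h|<n$, define
$$
\begin{aligned}
d^\pi(hoa,s')&=\sum_sd^\pi(h,s)Z(o|s)\big[(1-R)p^a_s(s')+R\,\mathbb 1\{s'=s^\pi(hoa)\}\big],\\
Q^\pi(ho,s,a)&=c(s,a)+\gamma\,\sigma_s^a\big(V^{\pi|hoa}_{n-|h|-1}\big),\\
G^\pi(ho,a)&=\sum_sd^\pi(h,s)Z(o|s)\,Q^\pi(ho,s,a).
\end{aligned}
$$
Let $x^\pi(h)$ be the product of the action probabilities of $\pi$ along $h$.

**Lemma 4.1 (Robust Policy Gradient).** For all policies $\pi$ and $\pi'$,
$$F(\pi')\ge F(\pi)+\sum_{|h|<n,\,o}\gamma^{|h|}x^{\pi'}(h)\,\big\langle\pi'(\cdot|ho)-\pi(\cdot|ho),\,G^\pi(ho,\cdot)\big\rangle .$$
In particular, the vector with entries $\gamma^{|h|}x^\pi(h)G^\pi(ho,a)$ is a Fréchet sub-gradient of $F$ at $\pi$.

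Let $w^\pi(ho)=\sum_sd^\pi(h,s)Z(o|s)$. Define $\bar w(ho)>0$ in the same way, but with the initial state and every replacement state drawn uniformly. We take natural gradient steps with respect to this fixed reference model.

> **Algorithm 1: Robust Natural Policy Gradient**
>
> **Input:** $n,\Lambda,\eta,K$. **Initialization:** $\pi_1$ uniform.
>
> For $k=1,\dots,K$ and all $ho$ with $|h|<n$, set
> $$\pi_{k+1}(a|ho)\propto\pi_k(a|ho)\exp\Big(-\eta\,\frac{G^{\pi_k}(ho,a)}{H_n\,\bar w(ho)}\Big).$$
> **Output:** the iterate with the smallest value of $F$.

### 4.1 Global Optimality

**Theorem 4.2.** Set $n=\lceil2/(R\epsilon)\rceil$, $\eta=(e|\mathcal S|)^{-(2Rn+1+\ln(4n/\epsilon))}$ and
$$K=\Big\lceil\frac{4n\ln|\mathcal A|}{\eta\epsilon}\Big\rceil=(e|\mathcal S|)^{\mathcal O(1/\epsilon+\ln(1/R))}\ln|\mathcal A| .$$
Let $\pi^0$ and $\pi^1$ be the outputs of Algorithm 1 for the two choices of $\Lambda$. Then $J([\pi^0,\pi^1])\le J^*+\epsilon$, for every $\gamma\in[0,1]$.

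One iteration takes $(|\mathcal A||\mathcal O|)^n\,\mathrm{poly}(|\mathcal S|)$ arithmetic operations. The total is therefore polynomial in the size of the POMDP when $R$ and $\epsilon$ are fixed.

The number of samples is polynomial in $1/R$ and $1/\epsilon$ as well. Here we assume that the state of the simulator can be set and read during training.

**Corollary 4.3.** Draw $\mathcal O\big((|\mathcal S|+|\mathcal O|+\ln(|\mathcal S||\mathcal A|/\xi))/(R^2\epsilon^4)\big)$ samples from each $p^a_s$ and each $Z(\cdot|s)$. Apply Theorem 4.2 to the empirical model. With probability at least $1-\xi$, the resulting policy is $2\epsilon$-optimal for the true robust problem.

## 5 Computational Complexity

We now take $\gamma=1$. The *gap problem* takes a rational POMDP, a rational number $g$ and an integer $1/\epsilon$. It asks to distinguish $J^*\le g$ from $J^*\ge g+\epsilon$.

**Theorem 5.1.** Fix any rational $R\in(0,1)$. The gap problem is PSPACE-complete if $1/\epsilon$ is written in unary, and EXP-complete if it is written in binary. Both hardness results hold for blind POMDPs whose nominal dynamics are deterministic and reach a cost-free absorbing state within two steps.

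Hence no algorithm is polynomial in the model size and $1/\epsilon$ unless $\mathrm P=\mathrm{PSPACE}$. Unconditionally, none is polynomial in the model size and $\log(1/\epsilon)$.

The hardness extends to discounted problems with $\gamma$ in the input. Indeed, for $n=\lceil 1/(R\epsilon)\rceil$, replacing $\gamma=1$ by $1-\epsilon/n$ changes $\hat J_n$, and hence $J^*$, by only $\mathcal O(\epsilon)$.

The lower bounds use the following formula. Write $\beta=1-R$. Let $U^\pi(s)$ be the expectation of $\sum_{u\ge0}\beta^uc(s_u,a_u)$ under the *nominal* dynamics from $s_0=s$.

**Lemma 5.2.** In a blind POMDP with $\gamma=1$,
$$J(\pi)=\limsup_{N\to\infty}\frac RN\sum_{t<N}\mathbb E\Big[\max_sU^{\pi|a_{<t}}(s)\Big].$$

At every time, then, nature picks a test of the agent's upcoming actions, knowing the past ones. In our construction each action executes one step of a computation and also displays one random cell of the tape. A test sees only two consecutive actions. Nature, however, knows what every cell should contain, so it can charge for any increase in the probability of a wrong display.

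## 6 Optimal Memory

**Theorem 6.1.** Let $\gamma=1$, $R\le1/2$, $\epsilon\le2^{-13}R$ and $k=\lfloor2^{-13}/(R\epsilon)\rfloor$. For every integer $B\ge k^4$ there is a blind POMDP with deterministic nominal dynamics and $|\mathcal A|=(kB)^2$ in which every $\epsilon$-optimal controller satisfies
$$\ln|\mathcal Y|\ \ge\ \frac k{320}\ln|\mathcal A|-1 .$$

This matches (2) up to an absolute constant, jointly in $R$, $\epsilon$ and $|\mathcal A|$. It allows randomized controllers with a free clock. It also shows that the block length in Theorem 3.2 has the optimal order.

The long memory is caused by the adversary. If replacement states came from a fixed known distribution, the expected cost of a blind agent would be determined up to $\beta^L$ by its last $L$ actions. A minimum mean cycle over such windows would then be $\epsilon$-optimal with $\mathcal O(R^{-1}\log(2/\epsilon)\log|\mathcal A|)$ bits.

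## 7 Discussions

The proofs of Lemma 3.1 and Theorem 3.2 need only that each uncertainty set contains an $R$-contamination set. This covers total variation, $\ell_\infty$, Hellinger and reverse Kullback–Leibler balls in the full simplex. Around a point mass, each of these balls is exactly a contamination set. Theorem 6.1 and the hardness in Theorem 5.1 therefore hold for them too. Support-preserving sets, such as forward Kullback–Leibler balls, are not covered.

Our nature may react to the history. This gives it no extra power against stationary policies in an MDP, but it can do so here, and we do not treat an oblivious nature. The instances of Theorem 6.1 have large state and action spaces. The optimal memory for small instances remains open.

# Appendix

Notation introduced in a proof is local to that proof.

## A Reduction to a Finite Horizon

### A.1 Proof of Lemma 3.1

Every policy $\pi'$ satisfies
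$$\sigma_s^a(V^{\pi'}_{n-1})\ge(1-R)\min V^{\pi'}_{n-1}+R\max V^{\pi'}_{n-1}\ge(1-R)m_{n-1}+RM_{n-1}.$$
By (1), $m_n\ge\gamma(1-R)m_{n-1}+\gamma RM_{n-1}$.

Taking an arbitrary action and then following a policy that attains $M_{n-1}$ gives $M_n\le1+\gamma M_{n-1}$. Subtracting the two bounds,
$$M_n-m_n\le1+\gamma(1-R)(M_{n-1}-m_{n-1}).$$
The lemma follows since $M_0=m_0=0$. ∎

### A.2 Proof of Theorem 3.2

Each $\sigma^a_s$ is monotone and commutes with the addition of constants. Applying (1) $n$ times therefore gives, for every $\pi$ and $j$,
$$V_n^\pi(s)+\gamma^nm_j\ \le\ V^\pi_{n+j}(s)\ \le\ V_n^\pi(s)+\gamma^n\max_{|h|=n}\max V_j^{\pi|h}.\tag{3}$$
Let $N=jn$ and $\Gamma=\sum_{i=1}^{j-1}\gamma^{in}$, so that $H_N=(1+\Gamma)H_n$. Iterating (3) yields
$$\rho^\top V_N^\pi\ge L_n+\Gamma m_n\quad\text{for all }\pi,\qquad \rho^\top V_N^{[\pi^0,\pi^1]}\le L_n+\Gamma M_n+\delta H_N .$$
As $j\to\infty$ we have $1/(1+\Gamma)\to1-\gamma^n$, also when $\gamma=1$. An incomplete last block does not affect the limit. Hence $J([\pi^0,\pi^1])\le\hat J_n+\delta$, and
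$$J^*\ge\frac{(1-\gamma^n)L_n+\gamma^nm_n}{H_n}=\hat J_n-\frac{\gamma^n(M_n-m_n)}{H_n}.\tag{4}$$
Now use $H_n\ge n\gamma^n$ and Lemma 3.1. ∎

### A.3 Proof of Corollary 3.3

For $\gamma=1$, Theorem 3.2 and (4) give $m_n\le nJ^*\le M_n$. By Lemma 3.1, both $m_n$ and $M_n$ are within $1/R$ of $nJ^*$. This proves the lower bound in part 1. It also shows that $J^*=\inf_nM_n/n$, which does not involve $\rho$.

Let $\pi_N$ attain $M_N$. For $n\le N$, (3) gives
$$V_n^{\pi_N}\le M_N-m_{N-n}\le nJ^*+2/R.$$
The set of policies is compact in the product topology, and $V_n^\pi$ is continuous in $\pi$. So any limit point of $(\pi_N)$ satisfies this bound for all $n$.

For part 2, let $M_n^0$ be the value of $M_n$ at $R=0$. By (3) this sequence is subadditive. Block policies then show that the nominal average cost with an adversarial initial state is $\inf_nM_n^0/n$. By (1), $M_n^0\le M_n\le M_n^0+Rn^2$. Therefore $\inf_nM_n/n\to\inf_nM_n^0/n$ as $R\downarrow0$. ∎

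## B Robust Policy Gradient

### B.1 Proof of Lemma 4.1

Let nature start from $d^\pi(\emptyset,\cdot)$ and use the replacement state $s^\pi(h)$ after each history $h$. Let the agent follow $\pi'$. Then
$$\mathbb P(h_t=h,\,s_t=s)=x^{\pi'}(h)\,d^\pi(h,s).$$
Put $Y_t=V_{n-t}^{\pi|h_t}(s_t)$. Nature's choice attains the support function, so
$$\mathbb E[c(s_t,a_t)+\gamma Y_{t+1}\mid h_t,s_t,o_t,a_t]=Q^\pi(h_to_t,s_t,a_t).$$
By (1), $Y_t=\sum_{o,a}Z(o|s_t)\pi(a|h_to)Q^\pi(h_to,s_t,a)$. Therefore
$$\mathbb E[c(s_t,a_t)+\gamma Y_{t+1}-Y_t]=\sum_{|h|=t,\,o}x^{\pi'}(h)\big\langle\pi'(\cdot|ho)-\pi(\cdot|ho),\,G^\pi(ho,\cdot)\big\rangle .$$
Multiply by $\gamma^t$ and sum over $t<n$. Since $Y_n=0$ and $\mathbb EY_0=F(\pi)$, the left side becomes the cost of $\pi'$ against this nature, minus $F(\pi)$. That cost is at most $F(\pi')$, which proves the inequality.

The sub-gradient claim follows because $x^{\pi'}\to x^\pi$ as $\pi'\to\pi$. ∎

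### B.2 Proof of Theorem 4.2: Global Optimality

Write $S=|\mathcal S|$, $H=H_n$ and $\alpha=1/\ln(eS)\in(0,1]$, so that $S^\alpha\le e$. Let $\pi^*$ minimize $F$, and put $x^*=x^{\pi^*}$.

**Step 1: a moment bound.** We claim that for every $\pi$ and every $t<n$,
$$\sum_{|h|=t,\,o}x^*(h)\,\frac{w^\pi(ho)^{1+\alpha}}{\bar w(ho)^{\alpha}}\le e^{2Rn+1}.\tag{5}$$
Expand $w^\pi(ho)$ and $\bar w(ho)$ as sums over paths $\tau$ that record the states and the times of replacement. If $\tau$ has $j(\tau)$ replacements, its two weights satisfy $w^\pi(\tau)\le S^{1+j(\tau)}\bar w(\tau)$.

The function $(u,v)\mapsto u^{1+\alpha}v^{-\alpha}$ is convex and positively homogeneous, and hence subadditive. So the fraction in (5) is at most $\sum_\tau w^\pi(\tau)S^{\alpha(1+j(\tau))}$.

The weights $x^*(h)w^\pi(\tau)$ form a probability distribution under which $j(\tau)$ is binomial with parameters $(t,R)$. The left side of (5) is thus at most $S^\alpha(1-R+RS^\alpha)^t\le e^{2Rn+1}$.

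**Step 2: local regret.** At a fixed $ho$, Algorithm 1 runs exponential weights on the losses
$$\ell_k=\frac{G^{\pi_k}(ho,\cdot)}{H\,\bar w(ho)}\in[0,b_k]^{\mathcal A},\qquad b_k=\frac{w^{\pi_k}(ho)}{\bar w(ho)}.$$
By Hoeffding's lemma and the trivial bound,
$$\langle\pi_k,\ell_k\rangle+\tfrac1\eta\ln\langle\pi_k,e^{-\eta\ell_k}\rangle\le\min\{\eta b_k^2/8,\;b_k\}\le\eta^\alpha b_k^{1+\alpha}.$$
The logarithms telescope, which gives
$$\sum_{k\le K}\langle\pi_k-\pi^*,\ell_k\rangle\le\frac{\ln|\mathcal A|}{\eta}+\eta^\alpha\sum_{k\le K}b_k^{1+\alpha}.$$

**Step 3: summation.** Multiply the last inequality by $\gamma^{|h|}x^*(h)H\bar w(ho)$ and sum over $ho$. We use Lemma 4.1, the bound (5), and $\sum_{|h|=t,o}x^*(h)\bar w(ho)=1$. This gives
$$\frac1K\sum_{k\le K}\big(F(\pi_k)-F(\pi^*)\big)\le H^2\Big(\frac{\ln|\mathcal A|}{\eta K}+\eta^\alpha e^{2Rn+1}\Big).$$
By the choice of $\eta$ and $K$, each term in the parentheses is at most $\epsilon/(4n)$. Since $H\le n$, the output is within $\epsilon H/2$ of the minimum of $F$. Apply Theorem 3.2 with $\delta=\epsilon/2$. ∎

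### B.3 Proof of Corollary 4.3

With the stated sample size, all empirical distributions are within total variation $\zeta=\epsilon/(4n)$ of the true ones with probability at least $1-\xi$.

On this event, each application of (1) adds an error of at most $2\zeta H_n$. So $V_n^\pi$ changes by at most $2\zeta nH_n=\epsilon H_n/2$, uniformly in $\pi$. The outputs therefore satisfy the hypothesis of Theorem 3.2 in the true model with $\delta=3\epsilon/2$. ∎

## C Computational Complexity

### C.1 Proof of Lemma 5.2

Let $U_n^\pi$ be $U^\pi$ truncated after $n$ steps. We claim that
$$V_n^\pi(s)=U_n^\pi(s)+R\sum_{t=1}^{n-1}\mathbb E\big[\max U_{n-t}^{\pi|a_{<t}}\big].$$
Indeed, if $V_{n-1}^{\pi|a}=U_{n-1}^{\pi|a}+C_a$ for constants $C_a$, then (1) gives
$$V_n^\pi=U_n^\pi+\mathbb E\big[R\max U_{n-1}^{\pi|a_0}+C_{a_0}\big].$$
The claim follows by induction. Since $0\le U^\pi-U_n^\pi\le\beta^n/R$, removing the truncations changes the sum by a bounded amount. Divide by $n$ and take the upper limit. ∎

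### C.2 Proof of Theorem 5.1: Membership

Let $n=\lceil4/(R\epsilon)\rceil$ and $\delta=\epsilon/8$. A *grid vector* is a vector on $\mathcal S$ with entries in $\delta\mathbb Z\cap[0,2n]$. Consider the following alternating procedure on a pair $(j,v)$, where $v$ is a grid vector. It accepts if $j=0$, and otherwise takes three steps.

1. It guesses grid vectors $v^{oa}$, and distributions $\pi(\cdot|o)$ with denominator $\lceil2n|\mathcal A|/\delta\rceil$.
2. It rejects unless $v(s)\ge\sum_{o,a}Z(o|s)\pi(a|o)[c(s,a)+\sigma_s^a(v^{oa})]$ for all $s$.
3. It chooses $(o,a)$ universally and continues with $(j-1,v^{oa})$.

By induction, if $(j,v)$ is accepted then $v\ge V_j^\pi$ for some $\pi$. Conversely, for each $\pi$ and $j\le n$, some accepted pair $(j,v)$ has $v\le V_j^\pi+2j\delta$. This is because, at each level, rounding the action probabilities costs at most $\delta$, and so does rounding $v$ up.

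Let $\tilde M$ be the least grid value whose constant vector is accepted at level $n$. Then $M_n\le\tilde M\le M_n+n\epsilon/4$. By Theorem 3.2, $J^*\le\tilde M/n\le J^*+\epsilon/2$, which decides the gap problem. The value $\tilde M$ is found by binary search.

The procedure uses polynomial space, and it uses polynomial time if $1/\epsilon$ is unary. Alternating polynomial time equals PSPACE, and alternating polynomial space equals EXP (Chandra et al., 1981). ∎

### C.3 Proof of Theorem 5.1: Hardness

**Programs.** A *program* has $k$ binary cells, an explicitly listed set of locations, and a run length $T$. At location $l$ it reads the bit $r$ in cell $j(l)$, and receives a fair coin $y$ and a prover bit $z$. As a function of $(l,r,y,z)$, it writes a bit to that cell and moves to a next location. We require the following.

- Each location ignores $y$ or ignores $z$.
- A run begins with the locations $l_1,\dots,l_k$. These ignore $(r,y,z)$ and write $0$ to cells $1,\dots,k$.
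- Every run first visits a final location, $\mathrm{acc}$ or $\mathrm{rej}$, at its $T$-th step. The successor of both final locations is $l_1$.

Let $\omega$ be the largest probability of reaching $\mathrm{acc}$ that a prover who sees the past can achieve. We use two published results on bounded-error public-coin interactive proofs.

- Every language in PSPACE has such a proof with a polynomial-time verifier (Shamir, 1992).
- Every language in P has such a proof with a polynomial-time, logarithmic-space verifier (Goldwasser et al., 2015).

By padding, the second result gives every language in EXP an exponential-time, polynomial-space verifier.

On a fixed input, a verifier is a program of polynomial size. Its location holds the control state and the head positions, and a step counter equalizes the run lengths. Hence distinguishing $\omega\ge2/3$ from $\omega\le1/3$ is PSPACE-hard for unary $T$ and EXP-hard for binary $T$.

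**Construction.** An action is a tuple $a=(l,r,y,z,i,b)$. It claims the program step $(l,r,y,z)$ and displays the bit $b$ as the content of cell $i$. Write $j(a)$, $w(a)$ and $\mathrm{next}(a)$ for the cell, the written bit and the next location of the claimed step.

The *tests* are the following functions of two consecutive actions $(a,a')$, where $j\in[k]$ and $x\in\{0,1\}$:
$$
\begin{aligned}
&\text{(T1)}&&\mathbb 1\{l'\ne\mathrm{next}(a)\ \text{ or }\ (i',b')=(j(a),1-w(a))\},\\
&\text{(T2)}&&\pm(2y-1),\\
&\text{(T3)}_{j,x}&&\tfrac1k\mathbb 1\{j(a)=j,\ r=x\}-\mathbb 1\{(i,b)=(j,x)\},\\
&\text{(T4)}_{j,x}&&\mathbb 1\{j(a)\ne j,\ (i',b')=(j,x)\}-\mathbb 1\{(i,b)=(j,x)\}.
\end{aligned}
$$
The states are the tests $f$, the pairs $(f,a)$, and an absorbing state $\bot$. Under action $a$, the state $f$ moves to $(f,a)$. Every pair moves to $\bot$. With $\kappa=1/(16k^2T^2)$, the costs are
$$c(f,a)=1,\qquad c((f,a),a')=\tfrac13\big(2+f(a,a')-\kappa\,\mathbb 1\{l=\mathrm{acc}\}\big),\qquad c(\bot,a)=0 .$$

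Define $v_t=\max_f\mathbb E[f(a_t,a_{t+1})\mid a_{<t}]\in[0,1]$. We have $U\ge1$ at tests and $U\le1$ at all other states. Lemma 5.2 therefore gives
$$J(\pi)=R+\frac{R\beta}3\big(2+\Phi(\pi)\big),\qquad\Phi(\pi)=\limsup_N\frac1N\sum_{t<N}\big(\mathbb Ev_t-\kappa\,\mathbb P(l_t=\mathrm{acc})\big).\tag{6}$$
Let $X_t\in\{0,1\}^k$ be the tape produced from $X_0=0$ by the writes claimed in $a_{<t}$.

**Completeness.** Suppose $\omega\ge2/3$. The agent runs the program repeatedly, with fair coins and an optimal prover. At each step it draws $i_t$ uniformly and displays $b_t=X_t(i_t)$.

Then (T1) and (T2) have conditional mean zero. If $X_t(j)\ne x$, both terms of (T3) and of (T4) vanish. If $X_t(j)=x$, the first term has mean at most $1/k$ and the second has mean $1/k$. Hence $v_t=0$ and $\Phi\le-2\kappa/(3T)$.

**Soundness.** Suppose $\omega\le1/3$, and fix any policy. For $t\ge1$, let $S_t$ be the event that $l_{t-1}$ is final. In that case we call $t$ a *start*. Put
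$$\Sigma_t=\sum_{u=t-1}^{t+T-1}\mathbb Ev_u.$$
Let $D_t$ be the event that one of the following faults occurs:

- a wrong jump, $l_{u+1}\ne\mathrm{next}(a_u)$, for some $u\in[t-1,t+T-2]$;
- a wrong read, $r_u\ne X_u(j(a_u))$, for some $u\in[t+k,t+T-1]$.

On $S_t\setminus D_t$, steps $t,\dots,t+T-1$ form a legal run.

*Faults are paid for.* By (T1), a wrong jump in this range has probability at most $\Sigma_t$.

Let $W_u^j$ be the event $(i_u,b_u)=(j,1-X_u(j))$ of a wrong display of cell $j$. For $u\ge t$, both $S_t$ and $X_u$ are determined by $a_{<u}$. We may thus apply (T4) with $x=1-X_u(j)$ to the case $j(a_u)\ne j$, and (T1) to the case $j(a_u)=j$. This gives
$$\mathbb P(S_t\cap W_{u+1}^j)\le\min\Big\{\mathbb P\big(S_t,\ j(a_u)\ne j\big),\ \ \mathbb P(S_t\cap W_u^j)+\mathbb Ev_u\Big\}+\mathbb Ev_u .$$
At $u=t+j-1$ the location is $l_j$ unless a wrong jump has occurred, so the first entry of the minimum is at most $\Sigma_t$. Using the second entry at all later times, we obtain
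$$\mathbb P(S_t\cap W_u^j)\le3\Sigma_t\qquad\text{for }t+k\le u\le t+T-1.$$
Now apply (T3) with $x=1-X_u(j)$. The probability of $S_t$ together with a wrong read at such a time $u$ is at most
$$\sum_jk\big(\mathbb P(S_t\cap W_u^j)+\mathbb Ev_u\big)\le4k^2\Sigma_t.$$
Summing over $u$ and adding the wrong jumps,
$$\mathbb P(S_t\cap D_t)\le5k^2T\,\Sigma_t.\tag{7}$$

*Legal runs rarely accept.* Let $A_t$ be the event that the legal run driven by the bits $(y_u,z_u)_{t\le u<t+T}$ accepts. Follow the optimal acceptance probability from the current configuration of this run. It starts at $\omega$, and it does not increase at a prover step. At a coin step, its conditional expectation increases by at most $|\mathbb P(y_u=1\mid a_{<u})-\frac12|$, which is at most $v_u$ by (T2). Hence
$$\mathbb P(S_t\cap A_t)\le\tfrac13\mathbb P(S_t)+\Sigma_t.\tag{8}$$

*Counting.* Let $E_N=T+\sum_{u<N}\mathbb Ev_u$. Then $\sum_{1\le t<N}\Sigma_t\le2TE_N$. By (7), the expected number $B_N$ of starts $t<N$ at which $D_t$ occurs is at most $10k^2T^2E_N$.

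Every other start is followed by $T-1$ times that are not starts. So the expected number of starts before $N$ is at most $N/T+1+B_N$.

Assign each visit to $\mathrm{acc}$ to the latest start at or before it. At most one visit is unassigned, and distinct visits receive distinct starts. An assigned start $t$ satisfies $D_t$ or $A_t$. With (8),
$$\sum_{t<N}\mathbb P(l_t=\mathrm{acc})\le1+B_N+\frac13\Big(\frac NT+1+B_N\Big)+2TE_N\le\frac N{3T}+2+\frac{E_N}\kappa .$$
Multiplying by $\kappa/N$ and letting $N\to\infty$ gives $\Phi\ge-\kappa/(3T)$.

By (6), the two cases are separated in $J^*$ by at least $R(1-R)/(144k^2T^3)$. The inverse of this gap is polynomial for unary $T$, and has polynomially many bits for binary $T$. The POMDP has polynomial size in both cases. ∎

## D Proof of Theorem 6.1: Optimal Memory

**Construction.** Let $\tau=\lfloor1/(2R)\rfloor$, $r=1-1/k$ and $\theta=(\beta r)^\tau$. The hypotheses give $k\ge\max\{4,\tau\}$, $\tau\ge1/(4R)$ and $\beta^\tau\ge1/2$. Hence
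$$\beta^\tau-\theta=\beta^\tau(1-r^\tau)\ge\frac12\cdot\frac\tau{2k}\ge\frac1{16Rk}.\tag{9}$$

An action is $a=(j,w,i,b)\in[k]\times[B]\times[k]\times[B]$. It reports that cell $i$ holds $b$, and then writes $w$ to cell $j$. Let $\xi=(j,w,i)$, and let $\Xi$ be the set of such triples.

A state is $(X,m,E)$, where $X\in[B]^k$, $m\in\{0,\dots,\tau\}$ and $E\subseteq\Xi$. Under $a$ it moves to $(X[j\leftarrow w],\max\{m-1,0\},\emptyset)$. The cost $c\in[0,1]$ is given by
$$3c=1+\Big(\mathbb 1\{\xi\in E\}-\frac{|E|}{|\Xi|}\Big)+\mathbb 1\{m\ge1\}+\big(\mathbb 1\{m=0\}-\theta\big)\,\mathbb 1\{b\ne X(i)\}.$$
Let $X_t$ be the tape produced from a fixed $X_0$ by the writes in $a_{<t}$.

**Step 1: an upper bound on $J^*$.** Let the agent draw $\xi_t$ uniformly and report $b_t=X_t(i_t)$. Consider a state $(X,m,E)$ at time $t$, where $X$ differs from $X_t$ in a fraction $\delta$ of the cells. Under the nominal dynamics, the report made $u$ steps later disagrees with the state with probability $\delta r^u$. Hence
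$$3U(X,m,E)=\frac1R+\sum_{u<m}\beta^u+\delta\sum_{u\ge0}\big(\mathbb 1\{u\ge m\}-\theta\big)(\beta r)^u .$$
Raising $m$ by one adds $\beta^m-\delta(\beta r)^m\ge0$. At $m=\tau$ the last sum vanishes, by the choice of $\theta$. So $3\max U=(2-\beta^\tau)/R$, and Lemma 5.2 gives $3J^*\le2-\beta^\tau$.

**Step 2: near-optimal policies are nearly uniform and nearly truthful.** Fix any policy. Let $e_t=\mathbb P(b_t\ne X_t(i_t))$. Let $d_t$ be the expected total variation distance between the law of $\xi_t$ given $a_{<t}$ and the uniform law. Let $E_t$ be the set of triples whose conditional probability exceeds the uniform one.

Evaluating $U$ at the state $(X_t,\tau,E_t)$ gives
$$3\,\mathbb E\max U^{\pi|a_{<t}}\ge\frac{2-\beta^\tau}R+d_t+\sum_{u\ge0}\beta^u\big(\mathbb 1\{u\ge\tau\}-\theta\big)e_{t+u}.$$
The coefficients of $e_{t+u}$ are absolutely summable, and their sum is $(\beta^\tau-\theta)/R$. By Lemma 5.2 and (9),
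$$3J(\pi)\ge2-\beta^\tau+\limsup_N\frac1N\sum_{t<N}\Big(Rd_t+\frac{e_t}{16Rk}\Big).$$
If $\pi$ is $\epsilon$-optimal, Step 1 now gives
$$\limsup_N\frac1N\sum_{t<N}(3d_t+e_t)\le\frac{9\epsilon}R+48Rk\epsilon\le57\cdot2^{-13}<\frac1{128}.$$
So some window $I=[t-k,t+k)$ satisfies
$$\sum_{u\in I}(3d_u+e_u)\le k/64.\tag{10}$$

**Step 3: many past symbols reappear.** Using fresh randomness at each time $u$, maximally couple $\xi_u$ with a triple $\tilde\xi_u=(\tilde j_u,\tilde w_u,\tilde i_u)$ that is uniform given the past. The triples $\tilde\xi_u$ are then independent and uniform, and $\mathbb P(\tilde\xi_u\ne\xi_u)=d_u$.

Call $u\in[t-k,t)$ *good* if both of the following hold:

- no other $v\in I$ has $\tilde j_v=\tilde j_u$;
- some $v\in[t,t+k)$ has $\tilde i_v=\tilde j_u$.

Let $v(u)$ be the first time as in the second condition. Each $u$ is good with probability at least $r^{2k}(1-r^k)\ge1/32$.

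A good $u$ satisfies $b_{v(u)}=\tilde w_u$ unless one of the following happens:

- the report at time $v(u)$ is wrong;
- the coupling fails at $u$, at $v(u)$, or at some $v\in I$ with $j_v=\tilde j_u$.

The maps $u\mapsto v(u)$ and $u\mapsto\tilde j_u$ are injective on good times. A wrong report therefore spoils at most one good time, and a coupling failure spoils at most three.

Let $C$ be the number of $u\in[t-k,t)$ for which $\tilde w_u$ lies in the list $\mathcal L=\{b_t,\dots,b_{t+k-1}\}$. By (10),
$$\mathbb EC\ge k/32-k/64=k/64.$$

**Step 4: these symbols pass through the memory.** Suppose the policy is induced by a controller, and put $W=(\tilde w_u)_{t-k\le u<t}$. Given the node $y_t=y$, the list $\mathcal L$ is independent of $W$. Denote its conditional law by $\mu_y$.

Let $\lambda=B/k^2$. We have $\mathbb P(y_t=y,\,W=\mathbf w)\le B^{-k}$ for all $y$ and $\mathbf w$, and $|\mathcal L|\le k$. Therefore
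$$\mathbb E\lambda^C\le\sum_{y\in\mathcal Y}\mathbb E_{\mathcal L\sim\mu_y}\sum_{\mathbf w\in[B]^k}B^{-k}\lambda^{\#\{u:\,\mathbf w_u\in\mathcal L\}}\le|\mathcal Y|\Big(1+\frac{\lambda k}B\Big)^k\le e\,|\mathcal Y|.$$
Jensen's inequality gives $\ln|\mathcal Y|\ge\frac k{64}\ln\lambda-1$. Finally, $B\ge k^4$ implies $\lambda\ge(kB)^{2/5}=|\mathcal A|^{1/5}$, which proves the theorem. ∎
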